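# Block Diagonal Matrix Adaptation Follows a Newton Path

Claude

*Autonomous unpublished manuscript*

## Abstract

With a small stepsize, diagonal Adam behaves like sign descent. One would therefore expect its block diagonal version to behave like gradient descent normalized within each group. We show that a different limit appears when the damping constant is also small: the direction of each group's gradient freezes. With $r$ groups in dimension $d$, the algorithm runs the diagonal method in $r$ directions and minimizes the objective exactly over the other $d-r$. For a single group, this is Newton's flow. We prove this for the discrete algorithms, with momentum and small adversarial noise, under a condition on the angle between the gradient and the Newton direction. The critical angle is $\arctan\sqrt2$ for AdaGrad, $60^\circ$ for bias-corrected Adam with long memory, and $45^\circ$ when the stepsize tends to zero before $\beta_2$ tends to one. All three values are sharp. In the long-memory regime, a polynomial warm-up of sufficiently high degree removes the condition.

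## 1 Introduction

AdaGrad [2] and Adam [3] divide the gradient by the square root of an average of past squared gradients. Yun, Lozano and Yang [1] split the coordinates into groups and keep the full gradient outer product within each group. They study bounds on the gradient norm, and a toy experiment in their paper shows that grouping also changes the trajectory. We ask: **which curve does the grouped method follow?**

For diagonal methods, the small-stepsize limits are known. Barakat and Bianchi [4] derive an ODE when the averaging parameters tend to one with the stepsize. For fixed averaging parameters, Ma, Wu and E [5] obtain the smoothed sign flow $\dot x=-\nabla f/(|\nabla f|+\delta)$. Both results fix the damping $\delta>0$. Matrix methods are often interpreted in the same way, because they become normalized steepest descent when averaging is switched off [6]. Eschenhagen et al. [7] refine this interpretation for Shampoo, and Xie et al. [8, 9] bound convergence rates for structured preconditioners. These works do not identify a limiting trajectory as the damping vanishes. That limit is singular, since every block of the preconditioner starts with rank one.

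Gradient outer products need not approximate the Hessian [10]. The closest earlier idea we know is due to Cohen et al. [11], who argue by informal time averaging that oscillations make the preconditioner of diagonal RMSprop depend on curvature. The effect proved here is absent for diagonal methods, and it produces the Newton direction itself. Our limit curve combines two classical objects: Newton's flow, which preserves the gradient direction [12, 13], and variable projection [14].

**Contributions.**

- We define the *grouped Newton path*, which interpolates between the diagonal flow and Newton's flow. We prove that block diagonal AdaGrad, RMSprop and Adam with long memory follow it, with polynomially small error. The angle condition is needed only at the initial point, and the objective may be non-convex.
- We prove that the critical angle is sharp. In the plane, it separates following the path from leaving it for every objective in our class.
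- For fixed $\beta_2$, we prove that the path is followed within $O(1-\beta_2)$ as long as the angles stay below $45^\circ$. This value is also sharp.
- We show that a suitable warm-up makes the method follow the path on every strongly convex $C^3$ objective.

**Notation.** The coordinates are split into $r$ groups of sizes $n_1,\dots,n_r$. We write $x^{(j)}$ and $V^{(j)}$ for the $j$-th block of a vector or matrix, padded with zeros when needed, and $G(g)=\sum_j g^{(j)}g^{(j)\top}$. Norms are Euclidean or spectral, and $X^+$ is the pseudoinverse of $X$.

## 2 Block Diagonal Adaptation and the Grouped Newton Path

**The algorithm.** We write the method of [1] with a normalized second moment. Starting from $x_1$ and $m_0=0$,

$$
\begin{aligned}
g_t&=\nabla f(x_t)+\zeta_t, & m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\\
V_t&=(1-\gamma_t)V_{t-1}+\gamma_tG(g_t), & \gamma_t&=(1+\beta_2+\dots+\beta_2^{t-1})^{-1},\\
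x_{t+1}&=x_t-\alpha_tu_t, & u_t&=(V_t^{1/2}+\delta_tI)^{-1}m_t .
\end{aligned}\tag{1}
$$

Iteration $t$ corresponds to time $s=th$, where $h$ is small. Unless stated otherwise, $\delta_t=\delta>0$. We consider two regimes.

- **(L) Long memory.** Here $\beta_2=\exp(-\omega h)$ for a fixed $\omega\ge0$, and $\alpha_t=h\,a(th)$. The schedule is $a(s)=s^{p-1}a_0(s)$, with $p\ge\frac12$ and $a_0$ positive and Lipschitz on bounded intervals.
- **(F) Fixed memory.** Here $\beta_2<1$ does not depend on $h$, and $\alpha_t=h$. We set $a\equiv1$ and $p=1$.

AdaGrad is regime (L) with $\omega=0$ and $a(s)=s^{-1/2}$. Bias-corrected Adam has $a\equiv1$, and its first-moment correction is a choice of $\beta_{1,t}$. When $\omega>0$, we also allow $\delta_t=\delta(1-\beta_2^t)^{-1/2}$. Together with $a(s)=(1-\exp(-\omega s))^{-1/2}$, this gives the uncorrected RMSprop and Adam of [1].

**The path.** Let

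$$e_j=\frac{\nabla f(x_1)^{(j)}}{\|\nabla f(x_1)^{(j)}\|},\qquad E_0=\sum_je_je_j^\top,\qquad N_0=I-E_0 .$$

A *grouped Newton path* is a continuous curve $\bar x:[0,S]\to\mathbb R^d$ with $\bar x(0)=x_1$ and

$$
N_0\nabla f(\bar x(s))=0,\qquad e_j^\top\bar x(s)=e_j^\top x_1-\int_0^s\frac{a\,\phi_j}{\sqrt{v_j}},\qquad \phi_j:=e_j^\top\nabla f(\bar x).\tag{2}
$$

In regime (L), $v_j(s)$ is the average of $\phi_j(s')^2$ over $s'\in[0,s]$ with weight $\exp(\omega s')$, and $v_j(0)=\phi_j(0)^2$. In regime (F), $v_j=\phi_j^2$.

For strongly convex $f$, equation (2) is the flow of the *diagonal* method on the partially minimized function

$$F(y)=\min\{f(x): e_j^\top x=y_j\text{ for all }j\},\qquad y\in\mathbb R^r .$$

**The angles.** Define

$$\mathbf n(x)=\big(N_0\nabla^2f(x)+E_0\big)^{-1}\sum_je_j,$$

and let $\theta_j(x)$ be the angle between $\mathbf n(x)^{(j)}$ and $e_j$. Since $e_j^\top\mathbf n=1$, we have $\|\mathbf n^{(j)}\|^2=1+\tan^2\theta_j$. A singleton group has $\theta_j=0$. If $r=1$ and the Hessian is positive definite, then $\theta_1(x_1)$ is the angle between $\nabla f(x_1)$ and $\nabla^2f(x_1)^{-1}\nabla f(x_1)$.

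## 3 Trajectory Analysis

Put $T=\lfloor S/h\rfloor$. We measure the distance to the path by

$$D_t=\max_{k\le t}\|x_k-\bar x(kh)\| .$$

**Assumption 1.** **(a)** $f$ is $C^3$. **(b)** $\nabla f(x_1)^{(j)}\ne0$ for every $j$. **(c)** $\|\zeta_t\|\le\sigma$ for all $t$. **(d)** $0\le\beta_{1,t}\le\beta_1$ for a fixed $\beta_1<1$. **(e)** A path (2) exists on $[0,S]$ with all $v_j>0$, and $\nabla^2f(\bar x(s))$ is positive definite on the range of $N_0$ for all $s\in[0,S]$.

The noise may be biased or adversarial. Condition (e) asks for positive curvature only in the directions that are minimized out.

**Long memory.** We begin with regime (L).

**Theorem 1.** *In regime (L), let Assumption 1 hold, and suppose that*

$$\max_j\tan^2\theta_j(x_1)<1+2p.\tag{3}$$

*Then there are $\nu,\varepsilon_0>0$ with the following property. If $\max(h,\delta,\sigma)\le\varepsilon\le\varepsilon_0$ and $\log(1/\delta)\le\varepsilon^{-\nu}$, then $D_T\le\varepsilon^\nu$.*

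**Remarks.** The theorem covers $\delta=h^K$ for every $K>0$, so the damping may be far too small for individual steps to be linearly stable. The angles at later points of the path are unrestricted.

The following heuristic explains (3). Each block of $V_t$ is nearly of rank one, so its small eigenvalues act as a stiff restoring force on the gradient direction. Sustaining the sideways motion of the path makes the small eigenvalues of $tV_t$ grow like $t^{\tan^2\theta}$. Letting the gradient turn freely makes them grow like $t^{1+2p}$. The force remains stiff when the first exponent is the smaller one. Almost all of logarithmic time is spent near $x_1$, which is why only the initial angle matters.

**Theorem 2.** *In regime (L), let Assumption 1 hold with $d=2$, $r=1$, $\beta_1=\sigma=0$ and $\delta_t=\delta$. If $\tan^2\theta_1(x_1)>1+2p$, then*

$$\liminf_{(h,\delta)\to(0,0)}D_T>0 .$$

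**Remarks.** It follows that the constant in (3) is optimal for every partition with a non-singleton group. Place a planar example in two coordinates of that group, and add $\frac12\|\cdot\|^2$ in all other coordinates. Start the extra coordinates at zero within that group and away from zero elsewhere. The planar dynamics is unchanged, and all other angles vanish.

With a single group, the path is Newton's flow.

**Corollary 1.** *Let $f$ be $C^3$ and $\mu_0$-strongly convex, and assume (b). In regime (L), condition (e) holds for every $S$. If $r=1$, then, with $H=\nabla^2f(\bar x)$,*

$$\dot{\bar x}=-\frac{a}{\sqrt{v_1}\;e_1^\top H^{-1}e_1}\,H^{-1}\nabla f(\bar x).$$

*Moreover, $\nabla f(\bar x(s))=\lambda(s)\nabla f(x_1)$, where $0<\lambda(s)\le\exp\big(-\mu_0\|\nabla f(x_1)\|^{-1}\int_0^sa\big)$.*

**Fixed memory.** We next consider the regime in which diagonal Adam becomes sign descent. Here (2) reduces to $\dot{\bar x}=-\mathbf n(\bar x)$.

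**Theorem 3.** *In regime (F), let Assumption 1 hold. There are $C,c>0$ and $\beta_*<1$ such that the following statements hold whenever $\beta_*\le\beta_2<1$, $h$ is sufficiently small depending on $\beta_2$, $\sigma\le h$, and $\exp(-h^{-1/4})\le\delta\le h$.*

*(i) If $\tan^2\theta_j(\bar x(s))<1$ for all $j$ and all $s\in[0,S]$, then $D_T\le C(1-\beta_2)$.*

*(ii) If $\beta_1=0$ and $\tan^2\theta_j(\bar x(s))>n_j-1$ for some $j$ and $s$, then $D_T\ge c$.*

**Remarks.** For groups of size two, the thresholds in (i) and (ii) coincide, in any dimension.

The table collects the angles. Its last column treats $r=1$, using Kantorovich's inequality $\tan\theta\le(\kappa-1)/(2\sqrt\kappa)$ for a positive definite Hessian with condition number $\kappa$.

| Method | Bound on $\tan^2\theta$ | Angle | Sufficient condition number |
|---|---|---|---|
| AdaGrad, or uncorrected Adam (L) | $2$ | $54.7^\circ$ | $\kappa<5+2\sqrt6$ |
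| Bias-corrected Adam (L) | $3$ | $60^\circ$ | $\kappa<7+4\sqrt3$ |
| The same with linear warm-up | $5$ | $65.9^\circ$ | $\kappa<11+2\sqrt{30}$ |
| Bias-corrected Adam (F) | $1$ | $45^\circ$ | $\kappa<3+2\sqrt2$ along the path |

## 4 Removing the Angle Condition via Warm-up

The threshold in (3) depends on the schedule only through its behavior near zero. An arbitrarily short warm-up can therefore raise it.

**Corollary 2.** *Let $f$ be strongly convex, and assume (a)–(d). Fix any partition and any $s_w,S>0$. In regime (L), take $a(s)=\min(s/s_w,1)^k$, where $k\ge0$ and $2k+3>\max_j\tan^2\theta_j(x_1)$. Then the conclusion of Theorem 1 holds.*

This follows from Corollary 1 and Theorem 1 with $p=k+1$. In particular, full-matrix Adam with a suitable warm-up traces Newton's flow on every strongly convex $C^3$ function, whatever its condition number.

## 5 Examples

All three examples use $r=1$ and regime (L).

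*Least squares.* For a strongly convex quadratic with minimizer $x^*$, Corollary 1 gives $\bar x(s)=x^*+\lambda(s)(x_1-x^*)$. Under (3), the limiting trajectory is a straight line toward the minimizer.

*A non-convex valley.* Let $f(y,z)=\varphi(y)+\frac K2(z+cy)^2$, where $K>0$ and $\varphi$ is a coercive $C^3$ function with $\varphi'(1)>0$. Start at $(1,-c)$. Then $\tan\theta_1=|c|$, and the path stays on the valley floor $z=-cy$, however small $K$ is. Normalized gradient flow leaves the floor at once if $c\ne0$. For $c=3/2$, bias-corrected Adam follows the path, while AdaGrad does not.

*Logistic regression.* Take features $z_i$ that span $\mathbb R^d$, labels $y_i\in\{0,1\}$, and $x_1=0$. The equation $\nabla f(x)=\lambda\nabla f(0)$ reads

$$\sum_i\Big(\mathrm{sigmoid}(z_i^\top x)-(1-\lambda)y_i-\tfrac\lambda2\Big)z_i=0 .$$

Thus, under the hypotheses of Theorem 1, early stopping returns in the limit the exact logistic fit to the smoothed labels $(1-\lambda)y_i+\lambda/2$.

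## 6 Concluding Remarks

Below a sharp angle, coordinate grouping turns an adaptive gradient method into a partial Newton method in the small-stepsize limit. These results describe the trajectory and do not give Newton's quadratic convergence rate. They require small noise and damping, and their constants depend on the objective, the schedule, $\beta_1$ and $S$. We have not determined the limit at or above the critical angle. For $d>2$, the constant in (3) is optimal, but we have not shown that (3) is necessary for each individual objective.

## References

[1] J. Yun, A. C. Lozano, E. Yang. Stochastic gradient methods with block diagonal matrix adaptation. arXiv:1905.10757.

[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[4] A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for non-convex stochastic optimization. arXiv:1810.02263.

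[5] C. Ma, L. Wu, W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125.

[6] J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. 2024.

[7] R. Eschenhagen, A. Cai, T.-H. Lee, H.-J. M. Shi. Clarifying Shampoo: Adapting spectral descent to stochasticity and the parameter trajectory. arXiv:2602.09314.

[8] S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537.

[9] S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.

[10] F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2019.

[11] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.

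[12] F. H. Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM J. Res. Dev.*, 1972.

[13] S. Smale. A convergent process of price adjustment and global Newton methods. *J. Math. Econ.*, 1976.

[14] G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

[15] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[16] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

# Supplementary Materials

## A Proofs of the Theorems

The main tool is a Lyapunov function with two parts. The first is the amount by which $f$ can be reduced by moving orthogonally to the leading eigenvectors of the blocks of $V_t$. The second is the trace potential of [2], restricted to the remaining eigenvalues.

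Constants $C,c>0$ never depend on $h,\delta,\sigma,t$, or, in regime (F), on $\beta_2$. We take $h,\delta,\sigma$ small and $\beta_2\ge(1+\beta_1)/2$. In regime (F), we also take $h\le(1-\beta_2)^2$. Set

$$\ell=\log(1/\delta),\qquad W_t=\sum_{k=1}^t\beta_2^{-k},\qquad \xi_t=\|m_t-\nabla f(x_t)\|+\|g_{t+1}-\nabla f(x_t)\| .$$

Then $W_tV_t=\sum_{k\le t}\beta_2^{-k}G(g_k)$ and $\gamma_t=\beta_2^{-t}/W_t\ge1/t$.

By (e), the map $\Psi(x)=N_0\nabla f(x)+E_0x$ has an invertible Jacobian along the path. Hence $\bar x$ is $C^1$ on $(0,S]$ with $\|\dot{\bar x}\|\le Ca$. In particular, it is $\frac12$-Hölder.

Put $\bar V(s)=\sum_jv_j(s)e_je_j^\top$. If $D_t\le1$, then

$$\|V_t-\bar V(th)\|\le C(D_t+\sigma+\sqrt h).\tag{4}$$

Indeed, in regime (L), $\bar V(th)$ is an average of $G(\nabla f(\bar x(\cdot)))$ that gives the interval $[(k-1)h,kh]$ exactly the weight $\beta_2^{-k}/W_t$. In regime (F), $\bar V=G(\nabla f(\bar x))$ is Lipschitz, and the mean of $(t-k)h$ under these weights is at most $h/(1-\beta_2)\le\sqrt h$.

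### A.1 Technical Lemmas

The first lemma uses the standard log-determinant argument [15], with momentum handled as in [16]. Define

$$A_t^{(j)}=g_t^{(j)\top}(V_t+\delta^2I)^{-1}g_t^{(j)},\qquad \Lambda_t^{(j)}=\log\det\big(I+V_t^{(j)}/\delta^2\big).$$

**Lemma 1.** *Suppose that $n\le T$ and $D_n\le1$. Then $0\le\Lambda_t^{(j)}\le C\ell$ for $t\le n$. For $1\le k<n$ and $2\le t_0<n$,*

$$\sum_{t=k+1}^n\gamma_tA_t^{(j)}\le n_j\log\frac{W_n}{W_k}+\Lambda_n^{(j)}-\Lambda_k^{(j)},\tag{5}$$

$$\sum_{t\le n}\|u_t\|^2\le C(n+\ell/\gamma_n)\le Cn\ell,\qquad \sum_{t\le n}\alpha_t\|u_t\|\le C(nh)^p\sqrt\ell,\tag{6}$$

$$\sum_{t=t_0}^{n-1}\xi_t^2\le C\Big(n\sigma^2+t_0^{-4}+\sum_{t_0/2\le t<n}\alpha_t^2\|u_t\|^2\Big).\tag{7}$$

*Proof.* The vectors $g_1,\dots,g_n$ are bounded, which gives the bound on $\Lambda_t^{(j)}$. In block $j$, the matrices $X_t=W_t(V_t^{(j)}+\delta^2I)$ satisfy $X_t-X_{t-1}\succeq\beta_2^{-t}g_t^{(j)}g_t^{(j)\top}$. For $t\ge2$, this gives

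$$\gamma_tA_t^{(j)}\le\operatorname{tr}(I-X_t^{-1}X_{t-1})\le\log\det X_t-\log\det X_{t-1}.$$

Summing proves (5).

Let $A_t$ and $\Lambda_t$ denote the sums over $j$. For $t\ge2$, we have $W_t/W_{t-1}=(1-\gamma_t)^{-1}$ and $\gamma_t\le2/3$. Therefore $A_t\le C+(\Lambda_t-\Lambda_{t-1})/\gamma_t$. Since $\gamma_t$ decreases, $\Lambda_t\ge0$ and $A_1\le r$, we get $\sum_{t\le n}A_t\le C(n+\ell/\gamma_n)$.

The vector $m_t$ is a combination of the $g_k$ with nonnegative weights of total mass at most one, and the weight of $g_k$ is at most $\beta_1^{t-k}$. Convexity and the monotonicity of $X_t$ give

$$\|u_t\|^2\le m_t^\top(V_t+\delta^2I)^{-1}m_t\le\sum_{k\le t}\beta_1^{t-k}\frac{W_t}{W_k}A_k\le\sum_{k\le t}(1+t-k)\Big(\frac{\beta_1}{\beta_2}\Big)^{t-k}A_k .$$

Summing proves the first part of (6). By Cauchy–Schwarz, $\sum_{k/2<t\le k}\alpha_t\|u_t\|\le C(kh)^p\sqrt\ell$ for $k\le n$. Summing over dyadic ranges proves the second part.

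Finally, $\|g_{t+1}-\nabla f(x_t)\|\le\sigma+C\alpha_t\|u_t\|$, and

$$\|m_t-\nabla f(x_t)\|\le\beta_1\|m_{t-1}-\nabla f(x_{t-1})\|+C\alpha_{t-1}\|u_{t-1}\|+\sigma .$$

Unroll this recursion from time $\lceil t_0/2\rceil$ and apply Young's convolution inequality. The initial term contributes at most $C\beta_1^{t_0-1}\le Ct_0^{-4}$, which proves (7). ∎

**Local coordinates.** A *state* is a pair $(x,V)$ with $V$ symmetric and block diagonal. Let $\mathcal O$ be a sufficiently small closed neighborhood of the compact curve $(\bar x,\bar V)$.

On $\mathcal O$, each block $V^{(j)}$ has a simple largest eigenvalue $\lambda_j\ge c$, separated from the other eigenvalues by at least $c$. Let $\hat e_j$ be its unit eigenvector near $e_j$, and put $E=\sum_j\hat e_j\hat e_j^\top$ and $N=I-E$. These are smooth functions of $V$.

On the curve, $z=x$ solves

$$N\nabla f(z)+E(z-x)=0,$$

and the Jacobian in $z$ is invertible there. By the implicit function theorem and compactness, this equation has a $C^2$ solution $z(x,V)$ on $\mathcal O$, unique near $x$. Let $\bar H$ be the average of $\nabla^2f$ on the segment $[z,x]$, and define

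$$\Phi=f(x)-f(z),\qquad w=N\nabla f(x),\qquad M=(N\bar HN)^+,$$

$$\psi=-M\bar H\sum_j\frac{\hat e_j^\top\nabla f(x)}{\sqrt{\lambda_j}}\,\hat e_j,\qquad \tau=\max_j\|\psi^{(j)}\| .$$

Call a point of the curve *balanced* if $\phi_j=\sqrt{v_j}$ for all $j$. The initial point is balanced, and in regime (F) every point is. At a balanced point, $\psi=\mathbf n-\sum_je_j$, so $\tau=\max_j\tan\theta_j$.

**Lemma 2.** *On $\mathcal O$, we have $c\|w\|^2\le\Phi\le C\|w\|^2$ and $\nabla_x\Phi=\bar HMw$. For $g$ in a fixed bounded set, the derivative of $\Phi$ with respect to $V$ in the direction $G(g)-V$ is at most*

$$C\big(\iota\,\Phi+\|g-\nabla f(x)\|^2\big).$$

*Here $\iota=0$ in a fixed neighborhood of the balanced points, and $\iota=1$ elsewhere.*

*Proof.* We have $\nabla f(x)-\nabla f(z)=\bar H(x-z)$, $N\nabla f(z)=0$ and $E(x-z)=0$. Hence $x-z=Mw$ and $\nabla f(z)^\top(x-z)=0$. For $\mathcal O$ small enough, the Hessian on $[z,x]$ is uniformly positive definite on the range of $N$. This gives the bounds on $\Phi$.

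When only $x$ varies, $E\,dz=E\,dx$. Thus $\nabla_x\Phi=\nabla f(x)-\nabla f(z)=\bar HMw$.

When $V$ moves in the direction $G(g)-V$, first-order perturbation theory gives

$$\dot{\hat e}_j=(\hat e_j^\top g)\,(\lambda_jI-V^{(j)})^+g^{(j)},$$

where the pseudoinverse is taken within block $j$. Differentiating $\hat e_j^\top(z-x)=0$ gives $\hat e_j^\top\dot z=\dot{\hat e}_j^\top(x-z)$. Therefore

$$\dot\Phi=-\nabla f(z)^\top\dot z=-g^\top B_gMw,\qquad B_g=\sum_j(\hat e_j^\top\nabla f(z))(\hat e_j^\top g)(\lambda_jI-V^{(j)})^+ .$$

Put $B=B_{\nabla f(x)}$. Since $B=NB$,

$$\dot\Phi\le-w^\top BMw+C\|w\|\,\|g-\nabla f(x)\| .$$

This proves the claim with $\iota=1$. At balanced points, $B=N$. Near them, $w^\top BMw\ge c\|w\|^2$, and completing the square proves the claim with $\iota=0$. ∎

**The Lyapunov function.** A subscript $t\ge1$ denotes evaluation at $(x_t,V_t)$. Fix $0<\eta<1/10$, on which the constants may depend, and put $\mu=1-4\eta$. For a parameter $\Delta>0$, on which they do not depend, define

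$$Q_t=(V_t+\Delta^2I)^{1/2},\qquad q_t=\operatorname{tr}(N_tQ_t),\qquad R_t=(N_tm_t)^\top Q_t^{-1}N_tm_t,$$

$$\chi_t=\alpha_{t-1}/\gamma_t,\qquad \mathcal L_t=\Phi_t+\mu\chi_tq_t .$$

**Lemma 3.** *Suppose that $t\ge2$, $D_{t+1}\le1$ and $\delta_t\le\eta\Delta$, and that the segment between the states at times $t$ and $t+1$ lies in $\mathcal O$. Then*

$$\mathcal L_{t+1}-\mathcal L_t\le-\frac\eta2\alpha_tR_t+\Big[\frac{\alpha_t}2(\tau_t^2-\mu)+\mu(\chi_{t+1}-\chi_t)\Big]q_t+C\iota_t\gamma_{t+1}\Phi_t+C\mathcal E_t,\tag{8}$$

*where*

$$\mathcal E_t=\alpha_t\xi_t(1+\|u_t\|)+\alpha_t\Delta+\Big(\gamma_{t+1}+\frac{\alpha_t}\Delta\Big)\xi_t^2+\alpha_t^2\|u_t\|^2+\|V_{t+1}-V_t\|^2 .$$

*Proof.* Drop the subscript $t$, and write $\gamma=\gamma_{t+1}$ and $g=g_{t+1}$. We have

$$Eu=\sum_j\frac{\hat e_j^\top m}{\sqrt{\lambda_j}+\delta_t}\,\hat e_j,\qquad \|w-Nm\|\le\xi .$$

By Lemma 2 and the identity $M\bar HN=N$,

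$$-\nabla_x\Phi^\top u=-w^\top u-w^\top M\bar HEu\le-(Nm)^\top u+(Nm)^\top\psi+C\xi(1+\|u\|)+C\Delta .$$

The matrices $N$ and $V$ commute, and $V^{1/2}+\delta_tI\preceq(1+\eta)Q$. Hence $(Nm)^\top u\ge(1-\eta)R$. Also $\psi=N\psi$, and $NQ$ is block diagonal and positive semidefinite. Hence

$$2(Nm)^\top\psi\le R+\psi^\top Q\psi\le R+\tau^2q .$$

Taylor's theorem and Lemma 2 now give

$$\Phi_{t+1}-\Phi_t\le\frac\alpha2\big(-(1-2\eta)R+\tau^2q\big)+C\iota\gamma\Phi+C\mathcal E.\tag{9}$$

Next we bound $q_{t+1}$. By Cauchy interlacing, the $n_j-1$ smallest eigenvalues of $V_{t+1}^{(j)}$ are at most the corresponding eigenvalues of its compression to the range of $N^{(j)}$. The compression of $V_{t+1}$ is $NVN+\gamma(G(Ng)-NVN)$.

The function $X\mapsto\operatorname{tr}(X+\Delta^2I)^{1/2}$ is concave on positive semidefinite operators on the range of $N$. Bounding it by its tangent at $NVN$ yields

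$$
\begin{aligned}
q_{t+1}-q_t&\le\frac\gamma2\Big((Ng)^\top Q^{-1}Ng-\operatorname{tr}(NVQ^{-1})\Big)\\
&\le\frac\gamma2\Big((1+\eta)R-q+d\Delta+C\xi^2/\Delta\Big).
\end{aligned}\tag{10}
$$

The last step uses $\|g-m\|\le\xi$, $Q\succeq\Delta I$ and $VQ^{-1}\succeq Q-\Delta I$.

Multiply (10) by $\mu\chi_{t+1}=\mu\alpha/\gamma$. Then add (9) and the term $\mu(\chi_{t+1}-\chi_t)q$. Since $\mu(1+\eta)\le1-3\eta$, we obtain (8). ∎

**A stopping time.** The proofs of Theorems 1 and 3(i) each choose a time $2\le t_0<T$ and a value $\Delta$. In the limit considered, these choices satisfy

$$Z_0:=(t_0h)^p\sqrt\ell\to0,\qquad \sigma,\Delta\le Z_0,\qquad \max_{t_0\le t\le T}\alpha_t\sqrt{\ell/h}\to0.\tag{11}$$

By (6) and induction, $\|x_t-x_1\|$ and $\|g_t-\nabla f(x_1)\|$ are at most $CZ_0$ for $t\le t_0$. Consequently,

$$D_{t_0}+\|w_{t_0}\|+q_{t_0}\le CZ_0.\tag{12}$$

For $w$, this holds because it is a Lipschitz function of the state that vanishes at $(x_1,\bar V(0))$. For $q$, it holds because $\operatorname{tr}(N_{t_0}V_{t_0})\le\operatorname{tr}(N_0V_{t_0})\le CZ_0^2$.

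Fix a small $\rho>0$. Let $t_1$ be the first $t\le T$ with $D_t>\rho$, or $T$ if there is none. Then $t_1>t_0$. Apply (6) with $n=t_1-1$. By (11), the last step tends to zero, so $D_{t_1}\le2\rho$.

By (4), every state up to time $t_1$ is within $C\rho$ of the corresponding point of the curve. For small $\rho$, the segments between consecutive states therefore lie in $\mathcal O$. Any bound $D_{t_1}\le\rho$ forces $t_1=T$. Below, $\sum'$ denotes a sum over $t_0\le t<t_1$.

**Lemma 4.** *For sufficiently small $\rho$, we have $D_{t_1}\le CZ$, where*

$$Z=Z_0+\sqrt h+\max_{t_0\le t\le t_1}\|w_t\|+{\sum}'\Big(\gamma_{t+1}(\|w_t\|+\xi_t)+\alpha_t(\xi_t+\delta_t)+\|V_{t+1}-V_t\|^2\Big).$$

*Proof.* The formula for $\dot{\hat e}_j$ and Taylor's theorem give

$$\|\hat e_{j,t+1}-\hat e_{j,t}\|\le C\gamma_{t+1}(\|w_t\|+\xi_t)+C\|V_{t+1}-V_t\|^2 .$$

Together with (4) and (12), this gives $\|\hat e_{j,t}-e_j\|\le CZ$ for $t_0\le t\le t_1$. Hence $\|N_0\nabla f(x_t)\|\le CZ$. Moreover,

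$$\hat e_{j,t+1}^\top x_{t+1}-\hat e_{j,t}^\top x_t=-\alpha_t\frac{\hat e_{j,t}^\top\nabla f(x_t)}{\sqrt{\lambda_{j,t}}}+O\big(\alpha_t(\xi_t+\delta_t)+\|\hat e_{j,t+1}-\hat e_{j,t}\|\big).$$

By (4), the fraction differs from $\phi_j(th)/\sqrt{v_j(th)}$ by at most $C(D_t+Z)$.

We compare the sum of these increments with the integral in (2). In regime (F), the integrand is constant. In regime (L), we have $|a'|\le Cs^{-3/2}$, $|\phi_j'|\le Cs^{-1/2}$ and $|v_j'|\le C/s$ almost everywhere. The integrand thus has derivative $O(s^{-3/2})$, and its Riemann sums starting at $t_0h$ have error $O(\sqrt h)$.

Since $\sum_{t\le T}\alpha_t\le C$, we obtain

$$\|\Psi(x_t)-\Psi(\bar x(th))\|\le CZ+C\sum_{k=t_0}^{t-1}\alpha_kD_k .$$

For small $\rho$, the left side is at least $c\|x_t-\bar x(th)\|$. The discrete Gronwall inequality completes the proof. ∎

### A.2 Proof of Theorem 1

By (3), we can choose $\eta$ and $b$ such that

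$$p-\frac12+\frac{\max_j\tan^2\theta_j(x_1)}{2\mu}<b<2p .$$

In particular, $b>0$. Set

$$\nu=\frac{2p-b}{80p},\qquad s_0=\varepsilon^{1/(20p)},\qquad t_0=\lceil s_0/h\rceil,\qquad \Delta=\sqrt\varepsilon .$$

Then $s_0\ge\varepsilon^{1/10}$ and $\ell\le\varepsilon^{-1/40}$. For $t_0/2\le t\le T$, we have $\alpha_t,\gamma_t\le Ch/s_0$ and $\delta_t\le C\varepsilon/\sqrt{s_0}\le\eta\Delta$. Condition (11) holds as $\varepsilon\to0$.

*The error terms.* By (6) and (7),

$${\sum}'h\|u_t\|^2\le C\ell,\qquad {\sum}'h\xi_t^2\le C\varepsilon^2\ell/s_0^2 .$$

Cauchy–Schwarz and $\|V_{t+1}-V_t\|\le C\gamma_{t+1}$ then give

$${\sum}'\big(\mathcal E_t+\gamma_{t+1}\xi_t\big)\le C\big(\varepsilon\ell s_0^{-2}+\sqrt\varepsilon+\varepsilon^{3/2}\ell s_0^{-3}\big)\le C\sqrt\varepsilon.\tag{13}$$

*Growth of the Lyapunov function.* Put $J(s)=\int_0^1\exp(-\omega sy)\,dy$. This function is smooth and positive, and $1/\gamma_t=tJ(th)/J(h)$. It follows that

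$$\chi_t\le C(th)^p,\qquad \frac{\alpha_t}{\chi_t}=\frac1t+O(t^{-2}+h),\qquad \frac{\chi_{t+1}-\chi_t}{\chi_t}=\frac pt+O(t^{-2}+h).$$

The bracket in (8) therefore equals

$$\mu\chi_t\Big[\frac1t\Big(p-\frac12+\frac{\tau_t^2}{2\mu}\Big)+O(t^{-2}+h)\Big].$$

The initial point of the curve is balanced. By continuity, we can fix $s_1,\rho>0$ so small that $\iota_t=0$ and $p-\frac12+\tau_t^2/(2\mu)\le b$ whenever $t\le t_1$ and $th\le s_1$. When $th>s_1$, both $1/t$ and $\gamma_{t+1}$ are $O(h)$, and $\tau_t$ is bounded. In both cases, (8) gives

$$\mathcal L_{t+1}\le\Big(1+\frac bt+C(t^{-2}+h)\Big)\mathcal L_t+C\mathcal E_t\qquad(t_0\le t<t_1).$$

By (12), $\mathcal L_{t_0}\le Cs_0^{2p}\ell$. Iterating, and using (13) and $\sqrt\varepsilon\le s_0^{2p}$, we get

$$\|w_t\|^2\le C\mathcal L_t\le C(th)^b\,s_0^{2p-b}\,\ell\qquad(t_0\le t\le t_1).$$

*Conclusion.* Since $\gamma_t\le C/t$ and $b>0$, we have $\sum'\gamma_{t+1}(th)^{b/2}\le C$. Lemma 4 and (13) yield

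$$D_{t_1}\le Cs_0^{p-b/2}\sqrt\ell\le C\varepsilon^{3\nu/2}.$$

For small $\varepsilon$, this is at most $\min(\rho,\varepsilon^\nu)$. Hence $t_1=T$ and $D_T\le\varepsilon^\nu$. ∎

### A.3 Proof of Theorem 2

Suppose that $D_T\to0$ along a sequence $(h,\delta)\to(0,0)$. Let $H=\nabla^2f(x_1)$, and let $e_\perp$ be a unit vector orthogonal to $e_1$. Write $\lambda_t^+\ge\lambda_t^-$ for the eigenvalues of $V_t$, and put

$$K_t=\frac{\lambda_t^-+\delta^2}{(th)^{2p}} .$$

We find a dyadic interval over which $K_t$ does not increase and ends up small. On that interval, the updates are too short to keep the gradient direction fixed.

*Choosing the interval.* Since $\theta_1(x_1)\ne0$, we have $e_\perp^\top He_1\ne0$. The first step gives $e_\perp^\top g_2=-\alpha_1(e_\perp^\top He_1+o(1))$. Hence

$$\det V_2=\gamma_2(1-\gamma_2)\|g_1\|^2(e_\perp^\top g_2)^2\ge ch^{2p}.$$

As $W_tV_t$ is nondecreasing, $\liminf K_t>0$ for each fixed $t\ge2$.

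On the other hand, (4) gives $\max_{t\le T}\lambda_t^-\to0$. We can therefore choose powers of two $t^*\ge2$ such that $t^*h\to0$ slowly enough that $K_{t^*}\to0$. Let $2k$ minimize $K_t$ over the powers of two in $[2,t^*]$. Then $K_{2k}\to0$, which forces $k\to\infty$. Also $kh\to0$, and eventually $K_{2k}\le K_k$.

*An upper bound on the updates.* We have $W_{2k}/W_k\to2$, and $\lambda_t^+\to\|g_1\|^2$ uniformly for $t\le2k$. Since $\beta_1=0$, we also have $\|u_t\|^2\le A_t$. Thus (5) gives

$$\sum_{t=k+1}^{2k}\frac{\|u_t\|^2}t\le2\log2+\log\frac{\lambda_{2k}^-+\delta^2}{\lambda_k^-+\delta^2}+o(1)\le(2+2p)\log2+o(1).$$

Along a subsequence, the functions $y\mapsto u_{\lceil ky\rceil}$ converge weakly in $L^2(1,2)$ to some $U$. By lower semicontinuity,

$$\int_1^2\|U(y)\|^2\,\frac{dy}y\le(2+2p)\log2.\tag{14}$$

*Identifying the limit.* Uniformly for $k<t\le2k$, we have $\hat e_{1,t}\to e_1$ and

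$$\hat e_{1,t}^\top u_t=\frac{\hat e_{1,t}^\top g_t}{\sqrt{\lambda_t^+}+\delta}\to1.$$

Together with the $L^2$ bound on the updates, this shows that $e_1^\top U=1$ almost everywhere.

Let $e'$ be the unit eigenvector of $V_{2k}$ for $\lambda_{2k}^-$, with its sign chosen so that $e'\to e_\perp$. Put $Y(y)=(kh)^{-p}e'^\top g_{\lceil ky\rceil}$. Every gradient in the average $V_{2k}$ has weight at least $c/k$, so

$$\|Y\|_{L^2(1,2)}^2\le CK_{2k}\to0 .$$

We also have $g_{t+1}-g_t=-\alpha_tH_tu_t$, where $H_t\to H$ uniformly for $t<2k$. Hence

$$Y(y)-Y(1+)\longrightarrow-a_0(0)\int_1^ys^{p-1}e_\perp^\top HU(s)\,ds,$$

pointwise and boundedly. Since $Y\to0$ in $L^2$, the right side is constant in $y$. Thus $e_\perp^\top HU=0$ almost everywhere.

The two identities for $U$ say that $U=\mathbf n(x_1)$ almost everywhere. Then (14) gives $1+\tan^2\theta_1(x_1)\le2+2p$, a contradiction. ∎

### A.4 Proof of Corollary 1

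The minimizer $X(y)$ in the definition of $F$ is unique, and it is $C^2$ by the implicit function theorem. It satisfies $N_0\nabla f(X(y))=0$ and $\partial_jF(y)=e_j^\top\nabla f(X(y))$. Substituting $\bar x=X(y)$ turns (2) into an integral equation for $y$.

The functions $\phi_j/\sqrt{v_j}$ depend on $y$ in a locally Lipschitz way in the supremum norm, as long as the $v_j$ stay away from zero. Since $v_j(0)>0$ and $a$ is integrable, Picard iteration gives a unique local solution. Each $v_j$ remains bounded below on bounded intervals, because its average includes an initial interval on which $\phi_j\ne0$. Also, $F(y(s))$ is nonincreasing and $F$ is coercive. The solution therefore extends to $[0,S]$.

For $r=1$, differentiating (2) gives $\dot{\bar x}=-a\phi_1v_1^{-1/2}\,\mathbf n(\bar x)$, where $\mathbf n=H^{-1}e_1/(e_1^\top H^{-1}e_1)$. This is the stated equation, and it implies

$$\dot\phi_1=-\frac{a\,\phi_1}{\sqrt{v_1}\;e_1^\top H^{-1}e_1}.$$

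So $\phi_1$ is positive and decreasing, and $v_1\le\phi_1(0)^2$. The bound on $\lambda=\phi_1/\phi_1(0)$ follows from $e_1^\top H^{-1}e_1\le1/\mu_0$. ∎

### A.5 Proof of Theorem 3

Put $\gamma=1-\beta_2$. Throughout, $o(1)$ refers to $h\to0$ with $\beta_2$ fixed.

*Part (i).* Every point of the curve is balanced. We can therefore fix $\eta$ and $\rho$, independently of $\beta_2$, such that $\iota_t=0$ and $\tau_t^2\le1-10\eta$ for $t\le t_1$. Set $t_0=\lceil h^{-1/4}\rceil$ and $\Delta=h/\eta$. Since $\ell\le h^{-1/4}$, condition (11) holds.

For small $h$ and $t\ge t_0$, we have $\gamma_t\le2\gamma$ and $\chi_{t+1}-\chi_t=h\beta_2^t\le\eta h$. Thus (8) gives

$$\mathcal L_{t+1}-\mathcal L_t\le-\frac{\eta h}2(R_t+q_t)+C\mathcal E_t.\tag{15}$$

By (12), $\mathcal L_{t_0}\le Ch^{5/4}+Ch^{13/8}/\gamma$, which is at most $h$ for small $h$.

For small $h$, Lemma 1 gives $\sum_{t\le t_1}\|u_t\|^2\le C/h$ and $\sum'\xi_t^2\le Ch$. The gradients $g_1,\dots,g_k$ have total weight $W_k/W_t\le\beta_2^{t-k}$ in $V_t$. Therefore, for $t_0\le t<t_1$,

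$$\|V_{t+1}-V_t\|\le C\gamma\sum_{k\le t}\beta_2^{t-k}\|g_{k+1}-g_k\|\le Ch\gamma\sum_{k\le t}\beta_2^{t-k}(1+\|u_k\|).$$

Young's convolution inequality gives $\sum'\|V_{t+1}-V_t\|^2\le Ch$. Combining these bounds with Cauchy–Schwarz, we get $\sum'\mathcal E_t\le Ch$ and $\sum'\xi_t\le C$.

Summing (15) now yields

$$\max_{t_0\le t\le t_1}\mathcal L_t\le Ch,\qquad {\sum}'(R_t+q_t)\le C .$$

Since $\|N_tm_t\|^2\le R_tq_t$, we have $\|w_t\|\le\frac12(R_t+q_t)+\xi_t$. Hence $\sum'\|w_t\|\le C$, and Lemma 4 gives $D_{t_1}\le C\gamma+o(1)$. Taking first $\gamma$ and then $h$ small forces $t_1=T$ and proves (i).

*Part (ii).* We may assume $D_T\le1$. Recall that $\|\dot{\bar x}^{(j)}\|^2=1+\tan^2\theta_j$. By the hypothesis and continuity, there are $0<s<s'<S$ and $c_0>0$ such that

$$\|\bar x(s')^{(j)}-\bar x(s)^{(j)}\|\ge\sqrt{n_j}\,(s'-s)+4c_0.\tag{16}$$

Let $k=\lfloor s/h\rfloor$ and $n=\lfloor s'/h\rfloor$. We have $\|u_t^{(j)}\|^2\le A_t^{(j)}$, $\gamma_t\ge\gamma$, $h\ell\to0$, and

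$$\log(W_n/W_k)=(n-k)\log(1/\beta_2)+o(1).$$

By Cauchy–Schwarz and (5),

$$\|x_{n+1}^{(j)}-x_{k+1}^{(j)}\|^2\le(n-k)h^2\sum_{t=k+1}^n\|u_t^{(j)}\|^2\le n_j(s'-s)^2\,\frac{\log(1/\beta_2)}{1-\beta_2}+o(1).$$

The last fraction tends to one as $\beta_2\to1$. For $\beta_2$ close to one and $h$ small, the displacement is therefore at most $\sqrt{n_j}\,(s'-s)+c_0$. Comparing with (16) gives $D_T\ge c_0$, so (ii) holds with $c=\min(1,c_0)$. ∎
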